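\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\eps}{\varepsilon}

\title[Limits of Periodic Tracking in the Chemostat]{On the Limits of Periodic Tracking\\ in the Chemostat with Substrate Inhibition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Mazenc, Malisoff and De Leenheer showed that an open-loop periodic dilution rate can make a one-species Monod chemostat track a prescribed oscillation, globally and robustly. We determine how far this extends to smooth, strictly unimodal growth functions whose peak lies below the feed concentration. For constant feed, an explicit inequality on the growth function separates two extremes. If it holds, then a periodic reference trajectory is input-to-state stable for small disturbances exactly when washout is linearly unstable. If it fails, then dilution rates with fixed positive bounds and unrestricted period produce arbitrarily many stable positive periodic solutions while washout stays unstable. A second explicit condition decides whether the number of positive periodic solutions is bounded at all. The bound is then two; otherwise the period maps approximate arbitrary smooth increasing maps. The bound holds for every Haldane function in our class, and fails for its square. It also fails for Haldane growth if the feed may vary periodically in an open interval containing the peak and the inflection point.
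\end{abstract}

\maketitle

\section{Introduction}

A chemostat is a well-mixed vessel in which microorganisms consume a nutrient that is pumped in continuously \cite{SW95}. With one species of concentration $x$, one nutrient of concentration $S$, and the yield scaled to one, its equations are
\begin{equation}\label{model}
\left\{\begin{array}{rcl}
\dot S&=&D(t)(\sigma(t)-S)-\mu(S)x\\[.3em]
\dot x&=&x(\mu(S)-D(t))
\end{array}\right.
\end{equation}
on the state space $(0,\infty)^2$. Here $D>0$ is the dilution rate, $\sigma>0$ is the feed concentration, and $\mu$ is the growth function. We choose units in which the nominal feed is $\sigma\equiv1$.

Mazenc, Malisoff and De Leenheer \cite{MMD07} took $\mu$ to be a Monod function $mS/(a+S)$. They prescribed a periodic trajectory, solved (\ref{model}) for the dilution rate that produces it, and proved that this trajectory attracts every positive solution. They also proved input-to-state stability (ISS) with respect to small errors in $D$ and $\sigma$. Their design needs no measurements, and its formula makes sense for any $\mu$, so one would like to know when it works.

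The most common departure from Monod growth is substrate inhibition, in which too much nutrient slows growth. Throughout the paper we assume:
\begin{itemize}
\item[(H)] $\mu\in C^\infty([0,\infty))$, $\mu(0)=0$, and $\mu>0$ on $(0,\infty)$. There is $S_*\in(0,1)$ such that $\mu'>0$ on $(0,S_*)$ and $\mu'<0$ on $(S_*,\infty)$.
\end{itemize}
The standard example is the Haldane function \cite{A68}
\begin{equation}\label{haldane}
\mu(S)=\frac{mS}{a+S+S^2/k},\qquad m,a,k>0,\qquad S_*=\sqrt{ak}<1 .
\end{equation}

There is one obvious obstacle to tracking. If the mean $\langle D\rangle$ of the dilution rate exceeds $\mu(1)$, then small populations wash out. When $D$ is constant and less than $\mu(1)$, washout is unstable and a single positive equilibrium attracts all positive solutions. This leads to two questions.
\begin{itemize}
\item[]{\bf Biological Problem 1:} For which growth functions is the condition $\langle D\rangle<\mu(1)$ enough to make the design of \cite{MMD07} succeed, whatever the prescribed oscillation?
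\item[]{\bf Biological Problem 2:} How many different periodic regimes can one species have under one periodic pumping schedule?
\end{itemize}

We answer both for every $\mu$ satisfying (H), with constant feed and no restriction on the period. The answer to the first is an inequality involving $\mu$ and $\mu'$. The answer to the second is ``at most two'' or ``arbitrarily many'', with nothing in between. Haldane growth is on the good side of both alternatives. Any growth function with $\mu'(0)<\mu(1)$, for instance one with a sigmoidal onset $\mu'(0)=0$, is on the bad side of both.

Section \ref{review} relates these results to earlier work. Sections \ref{track} and \ref{define} set up the problem. The theorems are stated in Section \ref{thm}, discussed in Section \ref{discuss}, and proved in Section \ref{main}. Section \ref{feed} treats a varying feed, Section \ref{example} works out an example, and Section \ref{concl} concludes.

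\section{Earlier Work and Comparison with the Present Results}\label{review}

For increasing $\mu$, the periodic chemostat (\ref{model}) has at most one positive periodic solution, and this solution is globally attracting when it exists; see \cite{BHW85,SW95,WZ98}, and \cite{RS23} for delayed growth. Nonmonotone growth with constant inputs is treated in \cite{BW85}. Periodic dilution has been studied as a way to improve performance \cite{BRT20}. It can also produce continua of neutrally stable orbits when several species have specially related growth functions \cite{GR24}. We know of no earlier determination of the possible number of periodic solutions of (\ref{model}) under inhibition, even for Haldane growth.

With constant feed, the count reduces to a scalar periodic equation. It is classical that such an equation has at most two periodic solutions if it is strictly convex or strictly concave in the state. Haldane functions need not be concave on $[0,1]$, and the convexity we use appears only after a change of coordinates that depends on $\mu$. Malta, Saldanha and Tomei \cite{MST97} gave a criterion for $u\mapsto u'+f(u)$ to be a global fold on periodic functions, which covers some nonconvex $f$. Our upper bound is in the same spirit. They also found numerically a quartic $f$ and a forcing with six periodic solutions. For Abel equations, Lins Neto \cite{L80} showed that there is no bound, and Panov \cite{P99} showed that very general period maps occur. Those two results choose several coefficients freely. Here $\mu$ is fixed, and we choose one positive function between fixed bounds.

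The closest precedent for our construction is the work of Asaoka, Shinohara and Turaev \cite{AST17} on semigroups of interval maps. They identified the signs of the nonlinearity and of the Schwarzian derivative along repeller--attractor connections as the relevant invariants. When both signs of each occur, and a blender is present, they proved that \emph{generic} semigroups have universal dynamics. We take the sign conditions from them. Their proof perturbs the generators and so does not apply to a given chemostat. We instead use the timing of the input to insert arbitrary affine maps, and then apply the Lie bracket method of geometric control \cite{AS22,J97}. The other main new step is Lemma \ref{signs}. It shows that in the chemostat the Schwarzian condition follows from the nonlinearity condition, which is why the maximal number of periodic solutions is never three.

\section{Reference Trajectories and Period Maps}\label{track}

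In terms of $z=S+x$, system (\ref{model}) reads
\begin{equation}\label{zx}
\dot z=D(t)(\sigma(t)-z),\qquad \dot x=x(\mu(z-x)-D(t)),\qquad 0<x<z .
\end{equation}
Let $(D,\sigma)$ be positive, continuous and $T$-periodic. The first equation has a unique $T$-periodic solution $\hat z$. Putting $z=\hat z$ in the second equation defines the \emph{period map} $P:x(0)\mapsto x(T)$ on $(0,\hat z(0))$, which is smooth with $P'>0$. By a \emph{positive periodic solution} we mean one of period $T$. These correspond to the fixed points of $P$. Their Floquet multipliers are $e^{-T\langle D\rangle}$ and $P'(x(0))$, so they are locally exponentially stable when $P'(x(0))<1$.

If $\sigma\equiv1$, then $\hat z\equiv1$. A \emph{reference trajectory} is a pair $(S_r,x_r)$, where $x_r:\R\to(0,1)$ is periodic and $C^1$, $S_r=1-x_r$, and
\begin{equation}\label{design}
D_r(t):=\mu(S_r(t))-\frac{\dot x_r(t)}{x_r(t)}>0\quad\text{for all }t .
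\end{equation}
This is the design of \cite{MMD07}. No other dilution rate makes $(S_r,x_r)$ a solution. Note that $\langle D_r\rangle=\langle\mu(S_r)\rangle$.

\section{Definitions and Statement of the Problem}\label{define}

Given a reference trajectory, consider (\ref{model}) with $D=D_r+u_1$ and $\sigma=1+u_2$, where $u_1,u_2$ are measurable. Let $|u|_\infty$ be the essential supremum of $\max\{|u_1|,|u_2|\}$. Following \cite{MMD07}, we measure the biomass error logarithmically:
\[
E(t)=|S(t)-S_r(t)|+|\ln x(t)-\ln x_r(t)| .
\]
As usual, $\mathcal K_\infty$ is the set of increasing homeomorphisms of $[0,\infty)$. The set $\mathcal{KL}$ consists of the continuous functions $\beta(s,t)$ that are of class $\mathcal K_\infty$ in $s$ and decrease to zero in $t$.

\begin{definition}
The reference trajectory is \emph{ISS} if there are $\bar u\in(0,\min\{1,\min D_r\})$, $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that
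\[
E(t)\le\beta(E(t_0),t-t_0)+\gamma(|u|_\infty)
\]
for all $t\ge t_0$, all $u$ with $|u|_\infty\le\bar u$, and all positive solutions.
\end{definition}

The next definition describes the opposite extreme. Let $\Sigma$ be the set of allowed feed values. It is $\{1\}$, or else an open subinterval of $(0,\infty)$ containing $1$.

\begin{definition}\label{univ}
The chemostat is \emph{$\Sigma$-universal} if for each $\bar x\in(0,1)$ there is a compact set $\mathbf U\subset(0,\infty)\times\Sigma$ with the following property. For every compact interval $I\subset(0,1)$, every smooth $F:I\to(0,\bar x]$ with $F'>0$ is a limit in $C^1(I)$ of period maps of smooth periodic inputs $(D,\sigma)$ valued in $\mathbf U$. If $\Sigma=\{1\}$, we say \emph{universal}.
\end{definition}

Take $\bar x=3/4$, $I=[1/4,1/2]$ and $F(x)=x+\sin(nx)/(4n)$ with $n$ large. Fixed points in the interior of $I$ with $F'<1$ survive $C^1$-small perturbations. A $\Sigma$-universal chemostat therefore has arbitrarily many locally exponentially stable positive periodic solutions, for inputs valued in one fixed compact set.

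Our problem is to decide, from $\mu$ alone, which reference trajectories must be ISS and whether the chemostat is universal.

\section{Statement of the Theorems}\label{thm}

Both answers involve the function
\[
Q_\lambda(S)=\frac{(1-S)\mu'(S)-\lambda}{\mu(S)},\qquad 0<S\le1 .
\]
We use the following two conditions.
\begin{itemize}
\item[(T)] For some $\lambda\in\R$, we have $Q_\lambda(S)\ge Q_\lambda(1)$ for all $S\in(0,1]$.
\item[(C)] For some $\lambda\in\R$, the function $Q_\lambda$ is nonincreasing on $(0,1]$.
\end{itemize}
Clearly (C) implies (T). With $\kappa=\lambda/\mu(1)$, the inequality in (T) is
\begin{equation}\label{T}
(1-S)\mu'(S)\ge\kappa\,(\mu(1)-\mu(S)),\qquad 0<S\le1 .
\end{equation}
Taking $S\in(S_*,1)$ shows that $\kappa$ and $\lambda$ must be positive in either condition.

\begin{theorem}\label{tracking}
Assume {\rm(H)}, and let the nominal feed be $\sigma\equiv1$.
\begin{itemize}
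\item[(a)] If {\rm(T)} holds, then a reference trajectory is ISS if and only if $\langle D_r\rangle<\mu(1)$. In that case $\gamma$ can be taken linear, and $\beta$ exponentially decaying in time.
\item[(b)] If {\rm(T)} fails, then the chemostat is universal, even if only dilution rates with $\langle D\rangle<\mu(1)$ are allowed. In particular, there are constants $0<D_o<\bar D$ such that, for every $N$, some smooth periodic $D$ with $D_o\le D\le\bar D$ and $\langle D\rangle<\mu(1)$ gives at least $N$ locally exponentially stable positive periodic solutions.
\end{itemize}
\end{theorem}

\begin{theorem}\label{count}
Assume {\rm(H)}, and let $\sigma\equiv1$.
\begin{itemize}
\item[(a)] If {\rm(C)} holds, then every positive continuous periodic $D$ gives at most two positive periodic solutions.
\item[(b)] If {\rm(C)} fails, then the chemostat is universal.
\end{itemize}
\end{theorem}

\begin{corollary}\label{families}
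Assume {\rm(H)}.
\begin{itemize}
\item[(a)] If $\mu'(0)>0$ and $S\mu'(S)/\mu(S)$ is nonincreasing on $(0,1]$, then {\rm(C)} holds.
\item[(b)] If $\mu'(0)<\mu(1)$, then {\rm(T)} fails.
\end{itemize}
In particular, let $\mu(S)=S^n/q(S)$ satisfy {\rm(H)}, where $n$ is a positive integer and $q$ is a polynomial with nonnegative coefficients and $q(0)>0$. Then {\rm(C)} and {\rm(T)} both hold if $n=1$, and both fail if $n\ge2$.
\end{corollary}

\section{Discussion of the Theorems}\label{discuss}

\begin{remark}
Theorem \ref{tracking} marks the exact limit of the tracking theorem of \cite{MMD07} within the class (H). Each of the $N$ solutions in part (b) is a reference trajectory, and (\ref{design}) assigns the same dilution rate to all of them. Each passes both local tests, since it is stable and washout is unstable. For $N\ge2$, none is globally attracting, even without disturbances.

The proof of part (a) uses (\ref{T}) with $\kappa>0$ but does not use unimodality. It therefore also covers Monod functions, which satisfy (\ref{T}) with $\kappa=1$ by concavity, and for which $\langle D_r\rangle<\mu(1)$ is automatic.
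\end{remark}

\begin{remark}
The bound in Theorem \ref{count}(a) is attained by any constant $D$ strictly between $\mu(1)$ and $\mu(S_*)$. The theorem also shows that if one dilution rate gives three positive periodic solutions, then others give arbitrarily many.
\end{remark}

\begin{remark}
The qualitative behavior at constant dilution does not reveal which case occurs. Let $\mu$ be the Haldane function (\ref{haldane}). Replacing $\mu$ by $\mu^2$, and a constant $D$ by $D^2$, preserves all equilibria and their stability. By Corollary \ref{families}, $\mu$ never has more than two positive periodic solutions, whereas $\mu^2$ gives a universal chemostat.
\end{remark}

\begin{remark}
In the negative results, $\mu$ and the bounds on $D$ do not depend on $N$. The period and the waveform do. We make no claim about dilution rates that are sinusoidal or have a prescribed period.
\end{remark}

\section{Proofs of Theorems \ref{tracking} and \ref{count} and Corollary \ref{families}}\label{main}

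\subsection{Proof of Theorem \ref{tracking}(a)}

Suppose first that $\langle D_r\rangle\ge\mu(1)$. Take $u_2=0$ and a small constant $u_1>0$. On the invariant line $z=1$, the solution $x=0$ has multiplier $\exp(T(\mu(1)-\langle D_r\rangle-u_1))<1$. Small positive solutions tend to zero, so $E(t)\to\infty$ and ISS fails.

Now let $g:=\mu(1)-\langle D_r\rangle>0$. Write $d=\min D_r$ and $E_0=E(t_0)$, and assume $|u|_\infty\le\frac12\min\{1,d\}$. Call a nonnegative quantity \emph{controlled} if it is at most
\begin{equation}\label{controlled}
\rho(E_0)e^{-c(t-t_0)}+C|u|_\infty\qquad(t\ge t_0),
\end{equation}
where $\rho\in\mathcal K_\infty$ and $c,C>0$ do not depend on the solution, on $t_0$, or on $u$. We must show that $E$ is controlled.

Sums of controlled quantities are controlled. If $q$ is controlled and $\ell$ is nondecreasing and locally Lipschitz with $\ell(0)=0$, then $\ell(q)$ is controlled. This follows from $\ell(A+B)\le\ell(2A)+\ell(2B)$ and $|u|_\infty\le1$. In particular squares, and hence products, are controlled. By (\ref{zx}),
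\[
|z(t)-1|\le(E_0+e^{E_0}-1)e^{-d(t-t_0)/2}+|u|_\infty ,
\]
so $|z-1|$ is controlled.

Define $\phi(x)=x^{-\kappa}(\mu(1)-\mu(1-x))$ for $0<x\le1$, and $\phi(x)=\mu(1)$ for $x\ge1$. Inequality (\ref{T}) says that $\phi$ is nondecreasing. The function $V=x^{-\kappa}$ satisfies
\begin{equation}\label{V}
\dot V=-\kappa(\mu(1)-D_r-\xi)V+\kappa\phi(x),
\end{equation}
where $\xi:=\mu(1)-x^\kappa\phi(x)-\mu(z-x)+u_1$. If $x\le1$, then $\xi-u_1=\mu(1-x)-\mu(z-x)$. If $x>1$, then $1<x<z$ and $\xi-u_1=\mu(1)(1-x^\kappa)-\mu(z-x)$. In both cases $|\xi-u_1|\le\ell(|z-1|)$ for a fixed $\ell$ as above. So $|\xi|$ is bounded by an expression (\ref{controlled}). Fix its $\rho,c,C$, and choose $\bar u\le\frac12\min\{1,d\}$ with $0<C\bar u\le g/2$. From now on $|u|_\infty\le\bar u$.

The function $V_r=x_r^{-\kappa}$ satisfies (\ref{V}) with $x=x_r$ and $\xi=0$. Since $\phi$ is nondecreasing, $(V-V_r)(\phi(x)-\phi(x_r))\le0$. Hence $W=|V-V_r|$ satisfies, almost everywhere,
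\begin{equation}\label{W}
\dot W\le-\kappa(\mu(1)-D_r-|\xi|)W+\kappa V_r|\xi| .
\end{equation}
Because $D_r$ is periodic, there is a constant $C_1$ such that
\[
\exp\Big(-\kappa\int_s^t(\mu(1)-D_r-|\xi|)\Big)\le C_1(1+p(s))e^{-\kappa g(t-s)/2}
\]
for $t_0\le s\le t$, where $p(s)=\exp(\kappa\rho(E_0)e^{-c(s-t_0)}/c)-1$. Both $p$ and $(1+p)|\xi|$ are controlled. Also $W(t_0)\le(e^{\kappa E_0}-1)\max V_r$. Variation of constants in (\ref{W}) now shows that $W$ is controlled. Finally,
\begin{gather*}
\kappa|\ln x-\ln x_r|\le\frac{W}{\min\{V,V_r\}}\le W(1+|z-1|)^\kappa,\\
|S-S_r|\le|z-1|+e^{|\ln x-\ln x_r|}-1 .
\end{gather*}
Thus $E$ is controlled. \qed

\subsection{Proof of Theorem \ref{count}(a)}

On the line $z=1$, we use as a coordinate the time that an undiluted culture needs to grow to $x$:
\[
y=\int_{1/2}^x\frac{ds}{s\,\mu(1-s)},\qquad w(y):=\frac1{\mu(1-x)} .
\]
The integral diverges at $x=0$ and at $x=1$, so $y$ ranges over all of $\R$. With $S=1-x$, we have
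\begin{equation}\label{batch}
\dot y=1-D(t)w(y),\qquad w'(y)=\frac{(1-S)\mu'(S)}{\mu(S)},\qquad w'-\lambda w=Q_\lambda(S).
\end{equation}
Let $y_*$ correspond to $S_*$. Then $w'<0$ on $(-\infty,y_*)$ and $w'>0$ on $(y_*,\infty)$. Both $w'$ and $w''$ are $O(x)$ as $x\to0$, so they tend to zero as $y\to-\infty$. Since $S$ decreases as $y$ increases,
\begin{equation}\label{Cw}
\text{(C)}\quad\Longleftrightarrow\quad w''-\lambda w'\ge0\text{ on }\R\text{ for some }\lambda\in\R .
\end{equation}

We recall a classical fact.

\begin{lemma}\label{convex}
Let $Y_1<Y_2<Y_3$ be $T$-periodic solutions of $\dot Y=G(t,Y)$. Suppose that $G$ is continuous, and is convex in $Y$ for all $t$ or concave in $Y$ for all $t$. Then $G(t,\cdot)$ is affine on $[Y_1(t),Y_3(t)]$ for every $t$.
\end{lemma}

\begin{proof}
The derivative of $\ln\frac{Y_3-Y_2}{Y_2-Y_1}$ is the difference of the slopes of two adjacent chords of $G(t,\cdot)$. It does not change sign and has mean zero. So the two slopes are always equal.
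\end{proof}

Assume (C), and recall that $\lambda>0$. The variable $Y=e^{-\lambda y}$ satisfies $\dot Y=G(t,Y)$ with
\[
G=-\lambda Y(1-Dw),\qquad G_{YY}=\frac{D\,(w''-\lambda w')}{\lambda Y}\ge0 .
\]
Suppose that $y_1<y_2<y_3$ are periodic solutions. By Lemma \ref{convex}, $w''=\lambda w'$ on the interval $J=\bigcup_t[y_1(t),y_3(t)]$. So $w'=ce^{\lambda y}$ on $J$, and $c\ne0$ because $w'$ has only one zero. By (\ref{batch}), $y_2-y_1$ is then strictly monotone in $t$, which is a contradiction. \qed

\subsection{A criterion for universality}

In this subsection, $\Sigma$ is either of the sets allowed in Section \ref{define}. All maps are smooth with positive derivative, and compositions have their natural domains. A map is a \emph{limit} of a family of maps if, on each compact interval in its domain, it is a $C^1$ limit of members of the family. For maps on open intervals, a composition of limits is a limit of the corresponding compositions.

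Consider a piecewise continuous input on a finite time interval, valued in a compact subset of $(0,\infty)\times\Sigma$. If it moves $z$ from $z_0$ to $z_1$ in (\ref{zx}), then it sends initial values of $x$ to final values by a map $(0,z_0)\to(0,z_1)$. We call this a \emph{transfer map from $z_0$ to $z_1$}. It tends to $0$ at $0$. Concatenating inputs composes transfer maps.

Let $\Omega=\{(z,x):z\in\Sigma,\ 0<x<z\}$, which is convex. Any smooth compact path in $\Omega$ solves (\ref{zx}) for the input
\begin{equation}\label{invert}
D=\mu(z-x)-\dot x/x,\qquad \sigma=z+\dot z/D ,
\end{equation}
provided it is traversed slowly enough that $D>0$ and $\sigma\in\Sigma$.

For $p=(z_p,x_p)\in\Omega$, put $S_p=z_p-x_p$. To \emph{hold at $p$} is to apply the constant input $(\mu(S_p),z_p)$ on the line $z=z_p$. Then
\[
\dot x=X_p(x):=x(\mu(z_p-x)-\mu(S_p)),\qquad \nu_p:=X_p'(x_p)=-x_p\mu'(S_p).
\]
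Call $p$ a \emph{source} if $\nu_p>0$ and a \emph{sink} if $\nu_p<0$. In either case, let $J_p$ be the largest open subinterval of $(0,z_p)$ that contains $x_p$ and no other zero of $X_p$. On $J_p$, define
\[
K_p(x)=(x-x_p)\exp\int_{x_p}^x\Big(\frac{\nu_p}{X_p(s)}-\frac1{s-x_p}\Big)ds .
\]
The integrand extends smoothly to $s=x_p$. We have $K_p'>0$, $K_p'(x_p)=1$, and
\begin{equation}\label{koenigs}
K_p'X_p=\nu_pK_p .
\end{equation}
Thus holding at $p$ for a time $t$ multiplies $K_p(x)$ by $e^{\nu_pt}$. If $p$ is a source, then (H) gives $J_p=(0,c)$ for a zero $c$ of $X_p$. This interval is invariant, so $K_p(J_p)=\R$.

The first step is that every increasing affine map can be inserted between a sink and a source.

\begin{lemma}\label{link}
Let $b$ be a sink and $a$ a source. For every increasing affine map $A$, the map $K_a^{-1}\circ A\circ K_b$ on $J_b$ is a limit of transfer maps from $z_b$ to $z_a$. Their inputs can be taken in a compact subset of $(0,\infty)\times\Sigma$ that depends only on $a$ and $b$.
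\end{lemma}

\begin{proof}
Choose a slow path $(z(t),x(t))$, $0\le t\le\tau$, from $b$ to $a$. For small $|\theta|$, apply (\ref{invert}) to the path $(z(t),x(t)+\theta t/\tau)$. This gives transfer maps $\Psi_\theta$ from $z_b$ to $z_a$ that depend smoothly on $\theta$ and satisfy $\Psi_\theta(x_b)=x_a+\theta$. The function $\psi(\theta,v)=K_a(\Psi_\theta(K_b^{-1}(v)))$ is smooth near $(0,0)$, and
\[
\psi(\theta,v)=\theta+Mv+O(\theta^2+v^2)\quad\text{with }M>0 .
\]
Write $A(v)=\alpha(Mv+c)$ with $\alpha>0$. For small $\eps>0$, use three stages:
\begin{enumerate}
\item hold at $b$ for the time $\ln(1/\eps)/|\nu_b|$;
\item apply the input of $\Psi_{c\eps}$;
\item hold at $a$ for the time $\ln(\alpha/\eps)/\nu_a$.
\end{enumerate}
On a given compact subinterval of $J_b$, and for small $\eps$, the resulting transfer map is
\[
x\mapsto K_a^{-1}\Big(\frac\alpha\eps\,\psi\big(c\eps,\eps K_b(x)\big)\Big).
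\]
It converges in $C^1$ to $K_a^{-1}\circ A\circ K_b$ as $\eps\to0$.
\end{proof}

Nonlinear maps come from passages in the other direction. A \emph{connection} is a map
\[
h=K_b\circ\Theta\circ K_a^{-1},
\]
where $a$ is a source, $b$ is a sink, and $\Theta$ is a transfer map from $z_a$ to $z_b$ with $\Theta(x_a)\in J_b$. Its domain is an open interval containing $0$. We denote the nonlinearity and the Schwarzian derivative by
\[
\N_2h=\frac{h''}{h'},\qquad \N_3h=\frac{h'''}{h'}-\frac32\Big(\frac{h''}{h'}\Big)^2 .
\]
They satisfy $\N_k(f\circ g)=(g')^{k-1}(\N_kf)\circ g+\N_kg$. The next lemma is proved in the appendix.

\begin{lemma}\label{words}
Let $h_1,\dots,h_4$ be maps on open intervals containing $0$, with
\begin{equation}\label{four}
\N_2h_1(0)<0<\N_2h_2(0),\qquad \N_3h_3(0)<0<\N_3h_4(0).
\end{equation}
Then every smooth map with positive derivative on a compact interval is a limit of \emph{words} $A_n\circ h_{i_n}\circ A_{n-1}\circ\dots\circ h_{i_1}\circ A_0$, where $n\ge0$ and the $A_j$ are increasing affine maps.
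\end{lemma}

\begin{lemma}\label{criterion}
If there are connections $h_1,\dots,h_4$ satisfying {\rm(\ref{four})}, then the chemostat is $\Sigma$-universal.
\end{lemma}

\begin{proof}
Fix $\bar x\in(0,1)$. Choose a sink $b=(1,x_b)$ with $x_b>\bar x$ and $\mu(S_b)<\mu(1)$. By (H), $J_b=(0,1)$. Choose any source $a$, and any transfer map from $z_a$ to $1$. This map sends $J_a$ onto an interval $(0,c)$. Following it by a long hold at $b$ gives a transfer map $\Lambda$ with $\Lambda(J_a)\supset(0,\bar x]$. Put $U=\Lambda\circ K_a^{-1}$, so that $U(\R)\supset(0,\bar x]$.

Let $F$ be as in Definition \ref{univ}. By Lemma \ref{words}, $U^{-1}\circ F\circ K_b^{-1}$ is a limit of words $H$ on $K_b(I)$. So $F$ is a limit of the maps $U\circ H\circ K_b$. Write $h_i=K_{b_i}\circ\Theta_i\circ K_{a_i}^{-1}$ and regroup:
\[
U\circ H\circ K_b=\Lambda\circ\big(K_a^{-1}A_nK_{b_{i_n}}\big)\circ\Theta_{i_n}\circ\dots\circ\Theta_{i_1}\circ\big(K_{a_{i_1}}^{-1}A_0K_b\big).
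\]
Lemma \ref{link} applies to each bracket. Hence $F$ is a limit of transfer maps from $1$ to $1$. Only $\Lambda$, the four $\Theta_i$, and finitely many sink--source pairs occur. All inputs therefore lie in a compact convex set $\mathbf U\subset(0,\infty)\times\Sigma$ that does not depend on $F$ or $I$.

Extend such an input periodically. Then $\hat z(0)=1$, and the transfer map is the period map. It remains to mollify the input. The mollified inputs are smooth, periodic, valued in $\mathbf U$, and convergent in $L^1$ over a period. By Gronwall's inequality, applied to (\ref{zx}) and its variational equation, $\hat z$ converges uniformly and the period maps converge in $C^1(I)$.
\end{proof}

To check (\ref{four}), we may replace $x$ by any increasing coordinate and rescale each $K_p$ to have derivative one at $p$. This composes $h$ with positive scalings, and so preserves the signs of $\N_kh(0)$. Express the vector field $X_p$ in the chosen coordinate, and let $R_k(p)$ be the value of $X_p^{(k)}/X_p'$ at $p$. Expanding (\ref{koenigs}) to third order gives $\N_kK_p=-R_k(p)/(k-1)$ at $p$. If $\Theta$ takes $a$ to $b$ with derivative $M$, then $h\circ K_a=K_b\circ\Theta$ yields
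\begin{equation}\label{invariants}
\N_kh(0)=\frac{R_k(a)-M^{k-1}R_k(b)}{k-1}+\N_k\Theta(a),\qquad k=2,3 .
\end{equation}

\subsection{Proof of Theorem \ref{count}(b)}

We take $\Sigma=\{1\}$ and use the coordinate $y$. By (\ref{batch}), the sources are the points $a<y_*$, the sinks are the points $b>y_*$, and $R_k=w^{(k)}/w'$.

\begin{lemma}\label{signs}
If {\rm(C)} fails, then for each $k\in\{2,3\}$ the difference $R_k(a)-R_k(b)$ takes both positive and negative values on the set $a<y_*<b$.
\end{lemma}

\begin{proof}
Suppose that this is false for some $k$. Then a real number $\ell$ weakly separates the values of $R_k$ on the two sides of $y_*$. Since $w'$ changes sign at $y_*$, the function $w^{(k)}-\ell w'=w'(R_k-\ell)$ does not change sign on $\R$. We deduce (C).

\emph{Case 1: $k=2$.} The function $e^{-\ell y}w'$ is monotone. It passes from negative to positive values, so it is nondecreasing. By (\ref{Cw}), (C) holds.

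\emph{Case 2: $k=3$ and $\ell=\lambda^2$ with $\lambda\ge0$.} We have
\[
\big(e^{\lambda y}(w''-\lambda w')\big)'=e^{\lambda y}(w'''-\lambda^2w') .
\]
So $e^{\lambda y}(w''-\lambda w')$ is monotone, and it tends to zero as $y\to-\infty$. Hence $w''-\lambda w'$ does not change sign, and Case 1 applies.

\emph{Case 3: $k=3$ and $\ell=-\omega^2$ with $\omega>0$.} Two integrations by parts give
\[
w'(y)+w'(y+\pi/\omega)=\frac1\omega\int_0^{\pi/\omega}\sin(\omega s)\,(w'''+\omega^2w')(y+s)\,ds .
\]
The right side does not change sign. The left side is negative for $y<y_*-\pi/\omega$ and positive for $y>y_*$. So this case cannot occur.
\end{proof}

Given $a<y_*<b$, apply a small constant dilution rate $\delta>0$ for the time $b-a$. By (\ref{batch}), as $\delta\to0$ the transfer map converges in $C^3$ near $a$ to the translation by $b-a$. For small $\delta$ it therefore defines a connection $h_\delta$. Formula (\ref{invariants}), applied to the translation, gives
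\[
\lim_{\delta\to0}\N_kh_\delta(0)=\frac{R_k(a)-R_k(b)}{k-1}.
\]
If (C) fails, then Lemma \ref{signs} provides four connections satisfying (\ref{four}), each with a fixed $\delta>0$. Lemma \ref{criterion} completes the proof. \qed

\subsection{Proof of Theorem \ref{tracking}(b)}

If (T) fails, then (C) fails, so the chemostat is universal. We must arrange $\langle D\rangle<\mu(1)$. For $S\in(0,1)\setminus\{S_*\}$, put
\[
\chi(S)=\frac{\mu(1)-\mu(S)}{(1-S)\mu'(S)} .
\]
This is positive for small $S$ and on $(S_*,1)$. Let $\theta=\sup_{(0,S_*)}\chi>0$. If $\theta\le\inf_{(S_*,1)}\chi$, then (\ref{T}) would hold with $\kappa=1/\theta$. Hence there are a sink $b$ and a source $a$ on the line $z=1$ with
\[
\chi(S_b)>\chi(S_a)>0 .
\]
In particular $\mu(S_b)<\mu(1)$, so $L=K_a^{-1}\circ K_b$ is defined on all of $(0,1)$.

Let $F$ be as in Definition \ref{univ}. Apply universality to $F\circ L^{-1}$ on $L(I)$. This gives a period map $\Phi$ for which $\Phi\circ L$ is as close to $F$ in $C^1(I)$ as we wish. Fix $\Phi$, and precede one period of its input by the three stages of Lemma \ref{link} with $A$ the identity. As $\eps\to0$, the combined transfer map tends to $\Phi\circ L$ in $C^1(I)$. The holding times in that lemma show that the combined input satisfies
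\[
\int(\mu(1)-D)\,dt=\big(\chi(S_b)-\chi(S_a)\big)\ln(1/\eps)+O(1).
\]
This is positive for small $\eps$. Now extend periodically and mollify, which preserves the mean. The bounds on $D$ still do not depend on $F$ or $I$. The last assertion of the theorem follows from the observation after Definition \ref{univ}. \qed

\subsection{Proof of Corollary \ref{families}}

(a) Let $\eta=S\mu'/\mu$. Since $\mu'(0)>0$, we have $\eta(0^+)=1$. So $\eta\le1$, and $\mu(S)/S$ is nonincreasing on $(0,1]$. Differentiating $Q_\lambda=(1-S)\eta/S-\lambda/\mu$ gives
\[
Q_\lambda'(S)=\frac{1-S}{S}\,\eta'(S)+\frac{\mu'(S)}{\mu(S)^2}\Big(\lambda-\frac{\mu(S)}S\Big).
\]
With $\lambda=\mu(S_*)/S_*$, both terms are nonpositive on each side of $S_*$.

(b) Suppose that (\ref{T}) holds. Dividing by $1-S$ and letting $S\to1$ gives $\mu'(1)\ge\kappa\mu'(1)$. Since $\mu'(1)<0$, we get $\kappa\ge1$. Letting $S\to0$ then gives $\mu'(0)\ge\kappa\mu(1)\ge\mu(1)$.

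For $\mu=S^n/q$, we have $\eta=n-Sq'/q$. This is nonincreasing because $t\mapsto\ln q(e^t)$ is convex. Also $\mu'(0)>0$ if $n=1$, and $\mu'(0)=0$ if $n\ge2$. \qed

\section{Multiplicity in the Presence of a Varying Feed}\label{feed}

The disturbances in \cite{MMD07} act on the feed as well as on the dilution rate. The convexity behind Theorem \ref{count}(a) depends on the feed concentration, and a varying feed can destroy it.

\begin{theorem}\label{feedthm}
Assume {\rm(H)}, and let $\Sigma\subset(0,\infty)$ be an open interval containing $1$.
\begin{itemize}
\item[(a)] If $\mu$ is concave on $(0,\sup\Sigma)$, then every continuous periodic input valued in $(0,\infty)\times\Sigma$ gives at most two positive periodic solutions.
\item[(b)] If $S_*\in\Sigma$ and $\mu''>0$ somewhere in $\Sigma$, then the chemostat is $\Sigma$-universal.
\end{itemize}
\end{theorem}

The two cases are exhaustive when $\inf\Sigma=0$. They are also exhaustive for Haldane growth whenever $S_*\in\Sigma$. Indeed, $\mu''$ then has the sign of $S^3/k^2-3aS/k-a$, which has a single positive zero, lying to the right of $S_*$.

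\begin{proof}
For $\delta>0$, the coordinate $Y=-\delta/x$ satisfies $\dot Y=G(t,Y)$ with
\begin{equation}\label{G}
G=-Y\big(\mu(z+\delta/Y)-D\big),\qquad G_{YY}=-\frac{\delta^2}{Y^3}\,\mu''(z+\delta/Y).
\end{equation}

(a) Take $\delta=1$ and $z=\hat z$. If there are three periodic solutions, then Lemma \ref{convex} shows that $\mu''=0$ on the interval of $S$-values swept out between them. By (H), $\mu'$ is a nonzero constant there. The ratio of the biomasses of two of the solutions is then strictly monotone in time, which is impossible.

(b) Choose $z_b<S_*<z_a$ in $\Sigma$, and choose $Y_a,Y_b<0$. For small $\delta$, the point $a=(z_a,-\delta/Y_a)$ is a source and $b=(z_b,-\delta/Y_b)$ is a sink. Put $r_p=\mu''(z_p)/\mu'(z_p)$ for $p=a,b$. When we hold at $p$, the value of $G_Y$ at $p$ is $\delta\mu'(S_p)/Y_p$. So (\ref{G}) gives
\[
R_2(p)=-\frac{\delta r_p}{Y_p^2}+O(\delta^2),\qquad R_3(p)=\frac{3\delta r_p}{Y_p^3}+O(\delta^2).
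\]

Join $(z_a,Y_a)$ to $(z_b,Y_b)$ by a smooth path in $\Sigma\times(-\infty,0)$ that does not depend on $\delta$. Formula (\ref{invert}) gives $D=\mu(z+\delta/Y)+\dot Y/Y$. If the path is slow enough, the input is admissible for all small $\delta$. Let $\Theta$ be its transfer map. Along the path, $G_Y=\dot Y/Y+O(\delta)$, while $G_{YY}$ and $G_{YYY}$ are $O(\delta^2)$. The variational equations give $M=Y_b/Y_a+O(\delta)$ and $\N_k\Theta(a)=O(\delta^2)$. By (\ref{invariants}),
\[
\N_2h(0)=-\frac{\delta\Delta}{Y_a}+O(\delta^2),\qquad
\N_3h(0)=\frac{3\delta\Delta}{2Y_a^2}+O(\delta^2),
\]
where
\[
\Delta=\frac{r_a}{Y_a}-\frac{r_b}{Y_b}=\frac{\mu''(z_a)}{|Y_a\mu'(z_a)|}+\frac{\mu''(z_b)}{|Y_b\mu'(z_b)|}.
\]
Now $\mu''$ is positive somewhere in $\Sigma\setminus\{S_*\}$ by hypothesis. It is also negative somewhere in that set, because $\mu'$ passes from positive to negative values. Any such point can serve as $z_a$ or $z_b$, and we can make the other term of $\Delta$ negligible through the choice of $Y_a$ and $Y_b$. So $\Delta$ takes both signs, and Lemma \ref{criterion} applies.
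\end{proof}

\section{An Example}\label{example}

Consider the sinusoidal reference trajectory of \cite{MMD07}, for which $S_r(t)=\frac12-\frac14\cos t$, and the Haldane functions
\[
\mu(S)=\frac{10S}{(S+s)^2},\qquad 0<s<1 .
\]
The peak is at $s$ and the inflection point is at $2s$. Since $\mu(S_r)>1>|\dot x_r/x_r|$, the design (\ref{design}) is positive. Put $R=\sqrt{s^2+s+3/16}$. From $\langle(S_r+s)^{-1}\rangle=1/R$ and its derivative in $s$, we get $\langle D_r\rangle=10(s/2+3/16)/R^3$. By Corollary \ref{families} and Theorem \ref{tracking}(a), the sinusoid is ISS exactly when
\[
\Big(\frac s2+\frac3{16}\Big)(1+s)^2<\Big(s^2+s+\frac3{16}\Big)^{3/2}.
\]
This fails for $s=1/2$. It holds for $s=2/3$, where $\langle D_r\rangle=9000/187^{3/2}\approx3.52$ and $\mu(1)=3.6$. In the latter case tracking is global and robust, although the reference enters the inhibitory range in every cycle.

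Keep $s=2/3$, and let the feed vary in $\Sigma=(1-\bar u,1+\bar u)$, where $0<\bar u<1$. Theorem \ref{feedthm} gives an exact threshold. For $\bar u\le1/3$, no periodic input produces more than two positive periodic solutions. For $\bar u>1/3$, suitable periodic choices of $D$ and $\sigma$ produce arbitrarily many stable ones.

\section{Conclusions}\label{concl}

For growth functions satisfying (H), the open-loop design of \cite{MMD07} works for all reference trajectories with $\langle D_r\rangle<\mu(1)$ if and only if (T) holds. With constant feed, the number of positive periodic solutions is bounded over all periodic dilution rates if and only if (C) holds, and the bound is then two. Haldane growth satisfies both conditions, while $\mu'(0)=0$ rules out both. We have not estimated the period needed for $N$ stable solutions. Growth functions with several peaks are not treated, and for a varying feed our classification is only partial.

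\section*{Appendix}

We prove Lemma \ref{words}. Let $\mathcal L$ be the set of smooth maps with positive derivative, on open intervals, that are limits of words. It is closed under composition and under limits. Write $e^{tX}$ for the time-$t$ map of a polynomial vector field $X$ on $\R$, on its natural domain.

\emph{Step 1.} Suppose that $F_\eps\in\mathcal L$ have domains that exhaust $\R$ as $\eps\to0^+$, and that $F_\eps=\mathrm{id}+\eps X+o(\eps)$ in $C^1$ on compact intervals. Then $e^{tX}\in\mathcal L$ for all $t\ge0$. Indeed, uniformly on compact sets, the map $(v,p)\mapsto(F_\eps(v),F_\eps'(v)p)$ is within $o(\eps)$ of the Euler step for
\[
\dot v=X(v),\qquad\dot p=X'(v)p .
\]
By the discrete Gronwall inequality, the $n$th iterate of $F_{t/n}$ converges to $e^{tX}$ in $C^1$ on compact subsets of the domain of $e^{tX}$.

\emph{Step 2.} Let $\mathcal V$ be the set of polynomials $X$ such that $e^{tX}\in\mathcal L$ for all real $t$. It is closed under scalar multiplication. For $X,Y\in\mathcal V$, we have, in $C^1$ on compact intervals,
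\begin{gather*}
e^{\eps X}\circ e^{\eps Y}=\mathrm{id}+\eps(X+Y)+O(\eps^2),\\
e^{-\sqrt\eps Y}\circ e^{-\sqrt\eps X}\circ e^{\sqrt\eps Y}\circ e^{\sqrt\eps X}=\mathrm{id}+\eps(XY'-YX')+O(\eps^{3/2}).
\end{gather*}
Apply Step 1 to these, to the first with $-X,-Y$, and to the second with $X,Y$ exchanged. This shows that $\mathcal V$ is a Lie algebra. It contains $1$ and $v$, because increasing affine maps are words.

\emph{Step 3.} Composing $h_i$ on the left with an affine map does not change $\N_kh_i$. So we may assume
\[
h_i(v)=v+c_iv^2+d_iv^3+O(v^4).
\]
Then $\N_2h_i(0)=2c_i$ and $\N_3h_i(0)=6(d_i-c_i^2)$. The word $\eps^{-1}h_i(\eps v)$ equals $v+\eps c_iv^2+O(\eps^2)$. Since $c_1<0<c_2$, Step 1 gives $v^2\in\mathcal V$. Hence the map $v/(1+cv)$, on the interval $1+cv>0$, belongs to $\mathcal L$ for every real $c$. It follows that $\mathcal L$ contains
\[
\tilde h_i(v)=\frac{h_i(v)}{1+c_ih_i(v)}=v+(d_i-c_i^2)v^3+O(v^4).
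\]
Apply Step 1 to $\eps^{-1/2}\tilde h_i(\eps^{1/2}v)$ for $i=3,4$. By (\ref{four}), this gives $v^3\in\mathcal V$. The bracket of $v^2$ and $v^j$ is $(j-2)v^{j+1}$, so $\mathcal V$ contains all polynomials.

\emph{Step 4.} Let $F$ be smooth with $F'>0$ on a compact interval $I$. Extend it to a diffeomorphism of $\R$ that is the identity outside a compact interval $I_1\supset I$. The diffeomorphisms $F_t=(1-t)\,\mathrm{id}+tF$, $0\le t\le1$, form the flow of the smooth time-dependent field $X_t=(F-\mathrm{id})\circ F_t^{-1}$. On a neighborhood of $I_1$, approximate $X_t$ in $C^1$, uniformly in $t$, by fields that are polynomial in $v$ and piecewise constant in $t$. Their time-one maps belong to $\mathcal L$ by Step 3. They converge to $F$ in $C^1(I)$ by Gronwall's inequality. \qed

\end{document}
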